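\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\E{\mathcal E}
\def\e{\varepsilon}
\newcommand{\cn}[1]{\|#1\|_{\circ}}
\DeclareMathOperator{\conv}{conv}

\title{Nearly Euclidean Norms to Fit Exponential Decays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When $n$ observations are fitted by $a\exp(kt)+b$ in the max-norm, the least error is known to be a quasiconvex function of $k<0$, whatever the data. This fails for the Euclidean norm. We ask how close to the Euclidean norm a norm with this property can be. For equally spaced instants, we prove that the least possible distortion has order $\sqrt{\log n}$, while that of the max-norm is $\sqrt n$. The upper bound comes from an explicit norm, and the lower bound from a description of all norms with the property. We also give a single norm, with distortion at most $2\ln(n+1)+6$, that has the property for every choice of instants.
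\end{abstract}

\section{Introduction}

Cooling and relaxation records are commonly modelled by a decay $a\exp(kt)+b$ with $k<0$. Once the rate $k$ is fixed, finding $a$ and $b$ is a convex problem. The difficulty lies in minimizing the remaining error, which is a function of $k$ alone.

The behaviour of this function depends on the norm. Least squares exponential fits need not be unique, as the examples of J.~M.~Varah show \cite{varah}. Torvisco, Arias and Cabello S\'anchez \cite{tac} wanted the least squares error to be quasiconvex, so that its minimum could be located by sampling, with no initial guess. Finding no way to guarantee this, they replaced the Euclidean norm by the max-norm, and proved quasiconvexity for all data \cite[Theorem~2.17]{tac}. Their method, TAC, was developed further in \cite{tac2,tac3}, where the max-norm problem is solved.

The replacement has a price. For the observations $(0,1,0,\dots,0)\in\R^n$, the best max-norm fit is the constant $1/2$, by \cite[Proposition~2.3]{tac}. Its Euclidean error is $\sqrt n/2$, while that of the zero function is $1$.

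Our purpose is to find out how far from the Euclidean norm one has to move in order to obtain quasiconvexity for all data. For equally spaced instants, the answer is a factor of order $\sqrt{\log n}$: we construct a norm that achieves it and prove that no norm does better. If the norm must also be invariant under permutations of the observations, the order $\sqrt n$ of the max-norm cannot be improved. For arbitrary instants we achieve the factor $2\ln(n+1)+6$. We know of no earlier upper bound of smaller order than $\sqrt n$, and of no earlier lower bound that grows with $n$.

Some of the ideas we use are classical. Smoothness of the norm is a well known obstacle in nonlinear approximation; for instance, suns in smooth spaces are convex \cite[chap.~II]{braess}. Lemma~\ref{l_gradient} is an observation of that kind. Monotonicity of the extreme functionals of the dual ball underlies the theory of monotone path-connected sets \cite{alimov}, and monotone ratios of Laplace transforms belong to total positivity \cite{karlin}. Here the approximants are fixed, and the norm is the unknown.

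Section~\ref{s_adm} describes the norms that make the error quasiconvex. The lower bound is deduced in Section~\ref{s_lower}, and the two constructions occupy Section~\ref{s_upper}. The results are collected in Section~\ref{s_main}.

Throughout, $n\geq3$, the instants are $t_1<\dots<t_n$, and $T\in\R^n$ is the vector of observations. We write $\R^-=(-\infty,0)$ and
\[
E(k)=(e^{kt_1},\dots,e^{kt_n}),\qquad I=(1,\dots,1).
\]
For a norm $N$ on $\R^n$, the error function of $T$ is
\[
\E_N(k)=\min_{a,b\in\R}N(T-aE(k)-bI),\qquad k\in\R^-,
\]
and $\E_\infty$ stands for the error function in the max-norm. An increasing affine change of the instants only rescales $k$ and $a$. Therefore, equally spaced instants will always be taken to be $t_i=i$.

\begin{definition}
A norm $N$ is admissible for the instants $t_1,\dots,t_n$ if $\E_N$ is quasiconvex for every $T\in\R^n$, that is,
\begin{equation}\label{e_qc}
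\E_N(k_2)\leq\max\{\E_N(k_1),\E_N(k_3)\}\qquad\text{whenever }k_1<k_2<k_3<0.
\end{equation}
It is strictly admissible if, in addition, equality can hold in \eqref{e_qc} only when $\E_N$ attains its absolute minimum at $k_2$.
\end{definition}

For a strictly admissible norm, every relative minimum of $\E_N$ is absolute, and $\E_N$ has no flat piece above its minimum. This is what a search by sampling requires.

\begin{definition}
The distortion $D(N)$ of a norm $N$ is the least value of $C/c$ over the positive constants such that $c\|x\|_2\leq N(x)\leq C\|x\|_2$ for every $x\in\R^n$.
\end{definition}

Thus $D(\|\cdot\|_\infty)=\sqrt n$. On any compact interval of rates, a best fit for $N$ has Euclidean error at most $D(N)$ times that of a best least squares fit.

\section{Admissible norms}\label{s_adm}

In this section we will:
\begin{enumerate}
\item Remove the constant term from the problem.
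\item Describe admissibility in terms of the dual ball, and show that it extends from exponentials to their positive mixtures.
\item Settle the case of permutation invariant norms and equally spaced instants.
\end{enumerate}

\subsection{Removing the constant term}

A \emph{gauge} will be a seminorm on $\R^n$ whose kernel is $\R I$. Each norm $N$ has a gauge $p(x)=\min_bN(x-bI)$. That of the Euclidean norm is
\[
\cn{x}=\|x-\bar xI\|_2,\qquad \bar x=\frac1n\sum_ix_i .
\]
For a gauge $p$ we put
\[
\delta(T,y)=\min_{a\in\R}p(T-ay),\qquad \E(k)=\delta(T,E(k)).
\]
If $p$ is the gauge of $N$, then $\E=\E_N$. So it makes sense to speak of admissible and strictly admissible gauges.

\begin{lemma}\label{l_lift}
Let $c,C>0$. If $c\|\cdot\|_2\leq N\leq C\|\cdot\|_2$, then the gauge of $N$ satisfies $c\cn{\cdot}\leq p\leq C\cn{\cdot}$. Conversely, a gauge satisfying these inequalities is the gauge of a norm with distortion at most $C/c$.
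\end{lemma}

\begin{proof}
The first part follows by minimizing over $b$. For the second, take $N(x)=(p(x)^2+c^2n\bar x^2)^{1/2}$ and use $\|x\|_2^2=\cn{x}^2+n\bar x^2$.
\end{proof}

Let $V=\{\phi\in\R^n:\sum_i\phi_i=0\}$. We regard its elements as functionals, and write
\[
\phi(x)=\langle\phi,x\rangle,\qquad \hat\phi(k)=\phi(E(k)).
\]
If $\phi\neq0$, the exponential sum $\hat\phi$ has finitely many real zeros. In terms of the partial sums $v_j=\phi_1+\dots+\phi_j$, we have
\begin{equation}\label{e_parts}
\phi(x)=\sum_{j=1}^{n-1}v_j(x_j-x_{j+1}).
\end{equation}
The following compact convex sets are associated with a gauge $p$:
\begin{align*}
B&=\{\phi\in V:\phi(x)\leq p(x)\text{ for every }x\},\\
K&=\{\phi\in B:\hat\phi\geq0\text{ on }\R^-\},\\
F(x)&=\{\phi\in B:\phi(x)=p(x)\}.
\end{align*}

We need three standard facts, valid for any seminorm \cite[Theorems 23.4, 25.1 and 25.5]{rock}. The face $F(x)$ is the subdifferential of $p$ at $x$, and the one-sided derivative of $p$ at $x$ in the direction $w$ is $\max_{\phi\in F(x)}\phi(w)$. Next, $p$ is differentiable at $x$ exactly when $F(x)$ has a single element, which we call a \emph{gradient} of $p$. Finally, the points of differentiability are dense. Since the gradients are bounded, it follows that a seminorm is the pointwise supremum of its gradients. A nonzero seminorm is not differentiable at the points where it vanishes, so its gradients are nonzero.

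\subsection{A description by means of the dual ball}

\begin{lemma}\label{l_gradient}
If $\phi$ is a gradient of an admissible gauge, then $\hat\phi$ has no zeros in $\R^-$.
\end{lemma}

\begin{proof}
Let $\phi$ be the gradient at $T$. If $\hat\phi(k)=0$, then $p(T-aE(k))\geq\phi(T)=p(T)$ for every $a$, so $\E(k)=p(T)$. If $\hat\phi(k)\neq0$, then $a\mapsto p(T-aE(k))$ has nonzero derivative at $0$, so $\E(k)<p(T)$. As the zeros of $\hat\phi$ are isolated, any of them would contradict \eqref{e_qc}.
\end{proof}

\begin{remark}
Every unit vector of $V$ is a gradient of $\cn{\cdot}$, and some of them are orthogonal to a given $E(k)$. Hence the Euclidean norm is never admissible.
\end{remark}

A pair $(\phi,\psi)\in K\times K$ will be called an \emph{edge} if $F(x)$ is the segment $[\phi,-\psi]$ for some $x$ with $p(x)=1$. Both functionals are then nonzero.

A \emph{mixture} over a compact interval $A\subset\R^-$, possibly a single point, is a vector
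\[
y=\int_AE(k)\,d\nu(k)+bI,
\]
where $\nu$ is a nonzero finite positive measure and $b\in\R$. Its coordinates are strictly decreasing, so $p(y)>0$. We say that $y_1,y_2,y_3$ are \emph{successive mixtures} if they are mixtures over intervals with $\max A_1<\min A_2$ and $\max A_2<\min A_3$.

\begin{proposition}\label{p_char}
For any instants and any gauge $p$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $p$ is admissible.
\item[\rm(ii)] $B=\conv(K\cup-K)$ and, for every edge $(\phi,\psi)$, the ratio $\hat\phi/\hat\psi$ is monotone on $\{k\in\R^-:\hat\phi(k)\hat\psi(k)>0\}$.
\item[\rm(iii)] For every $T$ and all successive mixtures $y_1,y_2,y_3$,
\[
\delta(T,y_2)\leq\max\{\delta(T,y_1),\delta(T,y_3)\}.
\]
\end{enumerate}
\end{proposition}

We first record the consequence on which the lower bound rests.

\begin{corollary}\label{c_sum}
If $p$ is admissible and $y_1,y_2,y_3$ are successive mixtures, then there is $a\in\R$ such that
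\[
p(y_1+y_3-ay_2)\leq\max\{p(y_1),p(y_3)\}.
\]
\end{corollary}

\begin{proof}[Proof of the corollary]
For $T=y_1+y_3$ we have $\delta(T,y_1)\leq p(y_3)$ and $\delta(T,y_3)\leq p(y_1)$. Now apply (iii).
\end{proof}

\subsection{Proof of Proposition \ref{p_char}}

Point masses show that (iii) implies (i). We treat the other two implications separately.

\subsubsection{From exponentials to edges}

Assume (i). By Lemma~\ref{l_gradient}, every gradient lies in $K\cup-K$. So the compact convex set $\conv(K\cup-K)\subset B$ has support function $p$, and it coincides with $B$.

Let $(\phi,\psi)$ be an edge, with $F(x)=[\phi,-\psi]$ and $p(x)=1$. Suppose that $\hat\phi/\hat\psi$ is not monotone. Then there are $k_1<k_2<k_3$, with $\hat\phi$ and $\hat\psi$ positive at all three, such that the ratio at $k_2$ is strictly smaller than at both other points, or strictly greater than at both. Replacing $(x,\phi,\psi)$ by $(-x,\psi,\phi)$ if necessary, we may assume that it is smaller. For $j=1,3$ we can then choose $a_j$ with
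\[
\frac{\hat\phi(k_2)}{\hat\phi(k_j)}<a_j<\frac{\hat\psi(k_2)}{\hat\psi(k_j)} .
\]
Both $\phi$ and $-\psi$ are negative at $w_j=E(k_2)-a_jE(k_j)$. Hence $p$ has negative derivative at $x$ in the direction $w_j$, and for small $\e>0$ we have $p(x+\e w_j)<1$ for $j=1,3$.

Take $T=x+\e E(k_2)$. We have just seen that $\E(k_1)<1$ and $\E(k_3)<1$. On the other hand, some $\chi\in[\phi,-\psi]$ vanishes at $E(k_2)$, so $\E(k_2)\geq\chi(T)=1$. This contradicts (i), and (ii) is proved.

\subsubsection{From edges to mixtures}

Assume (ii). The function $\delta(T,\cdot)$ is continuous where $p(y)>0$, because a minimizing $a$ satisfies $|a|\leq2p(T)/p(y)$. We may therefore enlarge the three intervals slightly and add to each measure a small multiple of Lebesgue measure on its interval. After this,
\begin{equation}\label{e_pos}
\phi(y_j)>0\qquad\text{for every }\phi\in K\setminus\{0\}\text{ and }j=1,2,3.
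\end{equation}

The seminorm $q=\delta(\cdot,y_2)$ is nonzero, since $n\geq3$. It is enough to show that $\chi(T)\leq\max\{\delta(T,y_1),\delta(T,y_3)\}$ whenever $\chi$ is the gradient of $q$ at some point $x$. Rescaling $x$ and adding a multiple of $y_2$, we may assume $p(x)=q(x)=1$. The functionals dominated by $q$ are the elements of $B$ that vanish at $y_2$. Thus
\begin{equation}\label{e_slice}
F(x)\cap y_2^\perp=\{\chi\}.
\end{equation}

Write $\chi=\lambda\phi_0-(1-\lambda)\psi_0$ with $\phi_0,\psi_0\in K$ and $\lambda\in[0,1]$. As $\chi\neq0$ and $\chi(y_2)=0$, \eqref{e_pos} gives $0<\lambda<1$. Hence $\phi_0$ and $-\psi_0$ belong to $F(x)$, and they lie strictly on opposite sides of $y_2^\perp$. Any point of $F(x)$ other than $\chi$ can be joined to one of them by a segment that crosses $y_2^\perp$, and by \eqref{e_slice} the crossing is at $\chi$. So $F(x)$ is a segment. Its endpoints are extreme points of $B$ and therefore belong to $K\cup-K$. Since they lie on opposite sides of $y_2^\perp$, we get $F(x)=[\phi,-\psi]$ for an edge $(\phi,\psi)$.

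Put $\rho_j=\phi(y_j)/\psi(y_j)$. This is the average of $\hat\phi/\hat\psi$ over $A_j$ with weight $\hat\psi\,d\nu_j$ when $\hat\psi$ has no zeros, and in every case $\rho_2$ lies between $\rho_1$ and $\rho_3$. Indeed, suppose that $\hat\phi/\hat\psi$ is nondecreasing, and let $\rho$ be its value at a point between $A_1$ and $A_2$ where $\hat\phi\hat\psi>0$. By continuity, $\hat\phi-\rho\hat\psi$ is nonpositive on all of $A_1$ and nonnegative on all of $A_2$. Integration gives $\rho_1\leq\rho\leq\rho_2$, and likewise $\rho_2\leq\rho_3$. In the nonincreasing case the inequalities are reversed.

The functional
\[
\chi_j=\frac{\phi-\rho_j\psi}{1+\rho_j}
\]
belongs to $F(x)$ and vanishes at $y_j$, so $\chi_j(T)\leq\delta(T,y_j)$. By \eqref{e_slice}, $\chi=\chi_2$, and $\chi_2$ lies in the segment $[\chi_1,\chi_3]$. This proves (iii). \qed

\subsection{Permutation invariant norms}

\begin{proposition}\label{p_sym}
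Let $n\geq5$, and let $N$ be invariant under permutations of the coordinates and admissible for $t_i=i$. Then there is $c>0$ such that $\E_N=c\,\E_\infty$ for every $T$. Moreover, $D(N)\geq\sqrt{\lfloor n/2\rfloor}$.
\end{proposition}

\begin{proof}
The set of gradients of the gauge $p$ is invariant under permutations and under $\phi\mapsto-\phi$. Suppose that a gradient $\phi$ has $P$ positive and $Q$ negative coordinates, with $P+Q\geq3$. We may assume $P\geq Q$, so $P\geq2$ and $Q\leq n/2<n-2$.

Place the positive coordinates, in increasing order, at position $1$ and at the last $P-1$ positions. Place the negative ones, in decreasing order of modulus, at $2,\dots,Q+1$. With weights $|\phi_i|$, the mean position of the positive coordinates is at least their unweighted mean position, which is at least $(n+1)/2$. That of the negative coordinates is at most $(Q+3)/2<(n+1)/2$. The two groups have the same total weight, so $\hat\phi'(0)=\sum_ii\phi_i>0$. As $\hat\phi(0)=0$, the function $\hat\phi$ is negative just to the left of $0$. But it is positive near $-\infty$, because $\phi_1>0$. This contradicts Lemma~\ref{l_gradient}.

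Every gradient thus has exactly two nonzero coordinates. Taking the supremum of the gradients, we see that $p(x)$ is a constant multiple of $\frac12(\max_ix_i-\min_ix_i)$, which is the gauge of the max-norm. In particular, $p$ takes the same value at $(1,-1,0,\dots,0)$ and at a vector of $V$ with $\lfloor n/2\rfloor$ coordinates equal to $1$ and as many equal to $-1$. Lemma~\ref{l_lift} gives the bound on $D(N)$.
\end{proof}

\section{The lower bound}\label{s_lower}

In this section $t_i=i$, $n\geq16$ and $m=\lfloor\log_2n\rfloor-3$. We will find $m$ decays that behave like orthonormal vectors. Then we will use Corollary~\ref{c_sum} to show that an admissible gauge stays bounded on a long sum of multiples of them.

For $1\leq l\leq m$, let
\[
z_l=1-2^{-l},\qquad g_l=(1,z_l,\dots,z_l^{n-1}),\qquad \eta_l=\frac{g_l-\bar g_lI}{\cn{g_l}} .
\]
Each $\eta_l$ is a unit vector of $V$ and a mixture over the point $\ln z_l$. These points increase with $l$.

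\begin{lemma}\label{l_gram}
For $\phi\in V$ and $a_1,\dots,a_m\geq0$,
\[
\sum_l\phi(\eta_l)^2\leq25\|\phi\|_2^2,\qquad \Big\|\sum_la_l\eta_l\Big\|_2^2\geq\sum_la_l^2 .
\]
\end{lemma}

\begin{proof}
Since $2^l\leq n/8$, we have $z_l^{2n}\leq e^{-16}<1/4$, and so
\[
\cn{g_l}^2\geq\frac{1-z_l^{2n}}{1-z_l^2}-\frac{4^l}{n}\geq\frac38\,2^l-\frac18\,2^l=\frac{2^l}{4}.
\]
Two decreasing sequences have nonnegative covariance, so $\langle\eta_l,\eta_j\rangle\geq0$. This gives the second inequality. Also,
\[
\langle g_l-\bar g_lI,\,g_j-\bar g_jI\rangle\leq\langle g_l,g_j\rangle\leq\frac1{1-z_lz_j}\leq2^{\min\{l,j\}},
\]
whence $\langle\eta_l,\eta_j\rangle\leq4\cdot2^{-|l-j|/2}$. The rows of the Gram matrix have sums less than $25$, so its largest eigenvalue is less than $25$. This gives the first inequality.
\end{proof}

\begin{proposition}\label{p_lower}
Every norm that is admissible for $t_i=i$ has distortion at least $\sqrt m/700$.
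\end{proposition}

\begin{proof}
Let $D$ be the distortion. By Lemma~\ref{l_lift}, after rescaling, the gauge satisfies $\cn{x}/D\leq p(x)\leq\cn{x}$. Put
\[
c_l=p(\eta_l)\in(0,1],\qquad f_l=\eta_l/c_l,\qquad L=2^{15}.
\]
Thus $p(f_l)=1$. The \emph{weight} of a set of indices will be the sum of $c_l^2$ over it.

\smallskip
\emph{Step 1. Choosing the summands.} Going from left to right, divide $\{1,\dots,m\}$ into consecutive blocks, closing a block as soon as its weight reaches $L$. Every block has weight at most $L+1$, and every block except perhaps the last has weight at least $L$. Keep either the odd-numbered or the even-numbered blocks, so that those kept contain at least $m/2$ indices. Between two consecutive kept blocks there is a discarded one of weight at least $L$, which we call a \emph{gap}.

In each kept block $S$ choose an index $l$ that minimizes $c_l$. Then $c_l^{-2}\geq\#S/(L+1)$. Let $y_1,\dots,y_r$ be the corresponding vectors $f_l$, in their natural order. By Lemma~\ref{l_gram},
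\begin{equation}\label{e_long}
\cn{y_1+\dots+y_r}^2\geq\frac{m}{2(L+1)} .
\end{equation}

\smallskip
\emph{Step 2. Bounding the gauge.} We claim that every sum $x$ of $s$ consecutive terms of $y_1,\dots,y_r$ satisfies
\begin{equation}\label{e_short}
p(x)\leq\exp(1-s^{-1/2}).
\end{equation}
This holds for $s=1$. Let $s\geq2$, assume the claim for shorter sums, and take $\phi\in F(x)$. From $p\leq\cn{\cdot}$ we get $\|\phi\|_2\leq1$.

The interval $[s/4,3s/4]$ contains at least $\lfloor s/2\rfloor\geq s/3$ integers. For each such integer $j$, consider the gap between the $j$-th and the $(j+1)$-th terms of $x$. These gaps have total weight at least $Ls/3$. On the other hand, Lemma~\ref{l_gram} gives $\sum_lc_l^2\phi(f_l)^2\leq25$. So one of these gaps contains an index $l$ with
\[
|\phi(f_l)|\leq\sqrt{\frac{75}{Ls}}\leq\frac1{20\sqrt s}.
\]

Split $x=x'+x''$ at that gap. Each part has at most $3s/4$ terms, so
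\[
p(x'),\ p(x'')\leq M:=\exp\Big(1-\frac{2}{\sqrt{3s}}\Big).
\]
The vectors $x',f_l,x''$ are successive mixtures. By Corollary~\ref{c_sum}, there is $a$ such that $p(x-af_l)\leq M$. Then $|a|=p(af_l)\leq p(x)+M\leq3M$, and
\[
p(x)=\phi(x-af_l)+a\phi(f_l)\leq M\Big(1+\frac{3}{20\sqrt s}\Big)\leq\exp\Big(1-\Big(\frac2{\sqrt3}-\frac3{20}\Big)\frac1{\sqrt s}\Big).
\]
As $2/\sqrt3-3/20>1$, this proves \eqref{e_short}.

\smallskip
\emph{Step 3. Comparing the two bounds.} For $x=y_1+\dots+y_r$, \eqref{e_long} and \eqref{e_short} yield
\[
D\geq\frac{\cn{x}}{p(x)}\geq\frac{\sqrt m}{e\sqrt{2(L+1)}}\geq\frac{\sqrt m}{700}.\qedhere
\]
\end{proof}

\section{Two admissible norms}\label{s_upper}

A nearly Euclidean norm needs a large supply of functionals, and it would be very restrictive to ask that every two of them have a monotone ratio. We will group the functionals in classes and compare only those in different classes. This is enough provided that each class has a twin with the same width in every direction.

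\subsection{A sufficient condition}

\begin{lemma}\label{l_twins}
Let $K_0,\dots,K_M$ be nonempty compact subsets of $V$ such that:
\begin{enumerate}
\item[\rm(a)] $\hat\phi>0$ on $\R^-$ for every $\phi\in\bigcup_lK_l$.
\item[\rm(b)] $\hat\phi/\hat\psi$ is monotone on $\R^-$ whenever $\phi\in K_l$, $\psi\in K_j$ and $l\neq j$.
\item[\rm(c)] For every $l$ there is $l'\neq l$ with $K_l-K_l=K_{l'}-K_{l'}$.
\end{enumerate}
If $p(x)=\max\{|\phi(x)|:\phi\in\bigcup_lK_l\}$ is a gauge, then it is strictly admissible.
\end{lemma}

\begin{proof}
Fix $T$. For $\phi\in K_l$ and $\psi\in K_j$ with $l\neq j$, put
\[
G_{\phi\psi}(k)=\frac{\hat\psi(k)\phi(T)-\hat\phi(k)\psi(T)}{\hat\phi(k)+\hat\psi(k)} .
\]
By (a) and (b), this function is analytic and monotone, so it is either constant or strictly monotone. For every $a$, the number $G_{\phi\psi}(k)$ is a convex combination of $\phi(T-aE(k))$ and $-\psi(T-aE(k))$. Hence $G_{\phi\psi}\leq\E$.

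Let us see that equality holds, at any given $k$, for some such pair. Write $P_l(x)=\max_{\phi\in K_l}\phi(x)$ and $P=\max_lP_l$, so that $p(x)=\max\{P(x),P(-x)\}$. For $x=T-aE(k)$, condition (a) shows that $P(x)$ is strictly decreasing in $a$ and $P(-x)$ is strictly increasing. At the optimal $a$, therefore, both are equal to $\E(k)$. Choose $l$ and $j$ with $P_l(x)=P_j(-x)=\E(k)$. If $l=j$, then (c) gives
\[
P_{l'}(x)+P_{l'}(-x)=P_l(x)+P_l(-x)=2\E(k).
\]
Neither term on the left exceeds $\E(k)$, so both are equal to it, and we may replace $j$ by $l'$. Thus we can assume $l\neq j$. Functionals $\phi\in K_l$ and $\psi\in K_j$ with $\phi(x)=-\psi(x)=\E(k)$ then satisfy $G_{\phi\psi}(k)=\E(k)$.

Given $k_1<k_2<k_3$, choose $G=G_{\phi\psi}$ with $G(k_2)=\E(k_2)$. If $G$ is constant, then $\E\geq\E(k_2)$ everywhere. Otherwise,
\[
\E(k_2)<\max\{G(k_1),G(k_3)\}\leq\max\{\E(k_1),\E(k_3)\}.\qedhere
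\]
\end{proof}

\subsection{Equally spaced instants}

Each class will consist of a Haar-type functional plus a small Euclidean ball supported to its right. The Haar functional decides the order of the classes, and the ball measures the residual on a window.

For $l\geq0$, put $H_l=2^{\lfloor l/2\rfloor}$, $s_0=1$ and $s_{l+1}=s_l+2H_l-1$. Write $\beta_r=s_{2r}$, so that
\[
\beta_0=1,\qquad \beta_1=3,\qquad\beta_{r+1}-\beta_r=2^{r+2}-2,\qquad\beta_r\geq2^r .
\]
Let $R$ be the least nonnegative integer with $\beta_{R+3}\geq n$. Then $\beta_{R+1}\leq n$. For $0\leq r\leq R$, consider the window
\[
J_r=\{i:\beta_{r+1}\leq i\leq\min\{\beta_{r+3},n\}\},
\]
which has fewer than $24\cdot2^r$ elements. Let $\mu_r$ be the mean of $x$ on $J_r$, and set
\[
\omega_r(x)=\Big(\sum_{i\in J_r}(x_i-\mu_r)^2\Big)^{1/2},\qquad
\alpha_l(x)=H_l^{-1/2}\sum_{i=s_l}^{s_l+H_l-1}(x_i-x_{i+H_l}).
\]
For $l\leq2R+1$, the functional $\alpha_l$ involves only coordinates up to $s_{l+1}\leq n$. With $\e=1/4000$, define
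\begin{equation}\label{e_norm1}
p(x)=\max_{0\leq l\leq2R+1}\big(|\alpha_l(x)|+\e\,\omega_{\lfloor l/2\rfloor}(x)\big).
\end{equation}

\begin{proposition}\label{p_equi}
Formula \eqref{e_norm1} defines a gauge that is strictly admissible for $t_i=i$, and
\[
\frac{\cn{x}}{44000\sqrt{\log_2n}}\leq p(x)\leq\frac32\cn{x} .
\]
\end{proposition}

\begin{proof}
\emph{The inequalities.} The upper one holds because $\alpha_l\in V$, $\|\alpha_l\|_2=\sqrt2$ and $\omega_r(x)\leq\cn{x}$.

For the lower one, suppose $p(x)\leq\e$. Then $\omega_r(x)\leq1$ for every $r$. If $r<R$, the windows $J_r$ and $J_{r+1}$ share $16\cdot2^r-1\geq15\cdot2^r$ indices. The triangle inequality on these indices gives $|\mu_r-\mu_{r+1}|\leq2(15\cdot2^r)^{-1/2}$. Summing a geometric series, we get $|\mu_r-\mu_R|\leq2\cdot2^{-r/2}$, and so
\[
\Big(\sum_{i\in J_r}(x_i-\mu_R)^2\Big)^{1/2}\leq1+2\sqrt{24}<11 .
\]
The windows cover $\{3,\dots,n\}$. Moreover, $|x_3-\mu_R|\leq3$, while $\alpha_1(x)=x_2-x_3$ and $\alpha_0(x)=x_1-x_2$. Hence $|x_2-\mu_R|\leq4$ and $|x_1-\mu_R|\leq5$. Altogether,
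\[
\cn{x}^2\leq121(R+1)+41\leq121\log_2n .
\]
The last step uses $n\geq3$ if $R=0$, and $n>\beta_{R+2}\geq2^{R+2}$ otherwise. The lower inequality follows by homogeneity. In particular, $p$ is a gauge.

\smallskip
\emph{Admissibility.} Let $W_r$ be the set of $w\in V$ that are supported in $J_r$ and satisfy $\|w\|_2\leq1$. The sets $K_l=\alpha_l+\e W_{\lfloor l/2\rfloor}$ generate $p$ as in Lemma~\ref{l_twins}. Condition (c) holds because $K_{2r+1}$ is a translate of $K_{2r}$.

Fix $l$, and put $r=\lfloor l/2\rfloor$, $H=2^r$ and $\theta_l=s_l-\frac12$. Let $v_j$ be the partial sums of $\phi=\alpha_l+\e w\in K_l$. By \eqref{e_parts},
\[
\hat\phi(k)=(1-e^k)Q_\phi(k),\qquad Q_\phi(k)=\sum_jv_je^{kj}.
\]
The nonzero partial sums of $\alpha_l$ are $H^{-1/2}(1,2,\dots,H,\dots,2,1)$, at the indices $s_l\leq j<s_{l+1}$. Their sum is $H^{3/2}$, and their centre is at distance $H-\frac12\geq H/2$ from both $\theta_l$ and $\theta_{l+1}$. The partial sums of $w$ vanish outside $J_r$, and their moduli are at most $\frac12\|w\|_1\leq\sqrt{6H}$.

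Let $\sigma(j)$ be either $j-\theta_l$ or $\theta_{l+1}-j$. For $s_l\leq j<s_{l+1}$ we have $\sigma(j)>0$ and $j<\beta_{r+1}$. For $j\in J_r$ we have $|\sigma(j)|\leq28H$ and $j\geq\beta_{r+1}$. So, for every $k<0$,
\[
\sum_j\sigma(j)v_je^{kj}\geq e^{k\beta_{r+1}}H^{5/2}\Big(\frac12-24\cdot28\sqrt6\,\e\Big)>0 .
\]
Adding the inequalities for the two choices of $\sigma$ gives $Q_\phi>0$, which is (a). Taken separately, they say that
\[
\theta_l<\frac{Q_\phi'(k)}{Q_\phi(k)}<\theta_{l+1}.
\]
Consequently, $\hat\psi/\hat\phi=Q_\psi/Q_\phi$ is increasing whenever $\phi\in K_l$, $\psi\in K_j$ and $l<j$. This is (b).
\end{proof}

\subsection{Arbitrary instants}

The second gauge has only two classes, and it does not depend on the instants. For $0\leq j\leq n$ and $1\leq i\leq n$, put
\[
U_j=\sqrt{\min\{j,n-j\}},\qquad d_i=\min\{i,n+1-i\},\qquad\Lambda=\sum_{i=1}^n\frac1{d_i},\qquad\pi_i=\frac1{\Lambda d_i}.
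\]
From $1/d\leq\ln\frac{2d+1}{2d-1}$ we obtain $\Lambda\leq2\ln(n+1)$. To $x\in\R^n$ we associate the vector $X$ with coordinates
\[
X_i=\frac12\sum_{j=i}^{n-1}U_j(x_j-x_{j+1})-\frac12\sum_{j=1}^{i-1}U_j(x_j-x_{j+1}).
\]
Let $X^+$ and $X^-$ be its positive and negative parts, and let $\|X\|_\pi^2=\sum_i\pi_iX_i^2$. Define
\begin{equation}\label{e_norm2}
p(x)=|X_1|+\max\{\|X^+\|_\pi,\|X^-\|_\pi\}.
\end{equation}

\begin{proposition}\label{p_univ}
Formula \eqref{e_norm2} defines a gauge that is strictly admissible for all instants $t_1<\dots<t_n$, and
\[
\frac{1}{2\sqrt\Lambda}\cn{x}\leq p(x)\leq\frac{\Lambda+6}{2\sqrt\Lambda}\cn{x} .
\]
\end{proposition}

\begin{proof}
Adding a constant to $x$ does not change $X$, so for the inequalities we may assume $x\in V$.

\smallskip
\emph{The upper inequality.} Put $u_i=U_i-U_{i-1}$. Summation by parts gives
\[
X_i=\frac{U_{i-1}+U_i}{2}\,x_i+\frac12\sum_{l>i}u_lx_l-\frac12\sum_{l<i}u_lx_l,\qquad X_1=\frac12u(x).
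\]
Thus $|X_i|\leq\sqrt{d_i}\,|x_i|+\frac12\|u\|_2\|x\|_2$, and $p(x)\leq(\|u\|_2+\Lambda^{-1/2})\|x\|_2$. Now,
\[
u_i^2\leq\big(\sqrt{d_i}-\sqrt{d_i-1}\big)^2\leq\frac1{4d_i-3},
\]
and
\[
\sum_{d\geq1}\Big(\frac1{4d-3}-\frac1{4d}\Big)\leq\frac34+\sum_{d\geq2}\frac3{16d(d-1)}<1 .
\]
No value occurs more than twice among the $d_i$. Hence $\|u\|_2^2\leq\Lambda/4+2\leq(\Lambda+4)^2/(4\Lambda)$, which gives the upper inequality.

\smallskip
\emph{The lower inequality.} Put $r_j=(x_1+\dots+x_j)/U_j$ for $0<j<n$, and $r_0=r_n=0$. Since $X_j-X_{j+1}=U_j(x_j-x_{j+1})$, formula \eqref{e_parts} gives
\begin{equation}\label{e_dual}
\|x\|_2^2=\sum_{j=1}^{n-1}r_j(X_j-X_{j+1})=\sum_{i=1}^n(r_i-r_{i-1})X_i .
\end{equation}
Expanding the squares of $x_i=U_ir_i-U_{i-1}r_{i-1}$, we obtain the classical ground state identity
\[
\|x\|_2^2=\sum_{i=2}^{n-1}U_{i-1}U_i(r_i-r_{i-1})^2+\sum_{j=1}^{n-1}U_j(2U_j-U_{j-1}-U_{j+1})r_j^2 .
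\]
In the first sum, $U_{i-1}U_i\geq d_i-1\geq d_i/2$. In the second, all coefficients are nonnegative because $U$ is concave, and those of $r_1^2$ and $r_{n-1}^2$ are at least $2-\sqrt2>1/2$. Therefore
\[
\sum_{i=1}^nd_i(r_i-r_{i-1})^2\leq2\|x\|_2^2 .
\]
The Cauchy--Schwarz inequality in \eqref{e_dual} yields $\|x\|_2\leq\sqrt{2\Lambda}\,\|X\|_\pi\leq2\sqrt\Lambda\,p(x)$.

\smallskip
\emph{Admissibility.} Let $K_+$ and $K_-$ consist, respectively, of the functionals
\[
x\mapsto X_1\pm\sum_i\pi_ih_iX_i,\qquad h_1,\dots,h_n\geq0,\quad\|h\|_\pi\leq1 .
\]
They generate $p$ as in Lemma~\ref{l_twins}. So $p$ is a seminorm, and the lower inequality makes it a gauge. Condition (c) is immediate. By \eqref{e_parts}, the partial sums of these functionals are
\[
v_j=\frac12U_j\big(1\pm\tau_j(h)\big),\qquad\tau_j(h)=\sum_{i\leq j}\pi_ih_i-\sum_{i>j}\pi_ih_i,\qquad 1\leq j\leq n-1.
\]
The sequence $\tau_j(h)$ is nondecreasing. Each of the two sums defining it omits an index, so it lies in $[0,1)$ by the Cauchy--Schwarz inequality. Thus $|\tau_j(h)|<1$, every $v_j$ is positive, and (a) follows from \eqref{e_parts}.

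Take $\phi\in K_+$ and $\psi\in K_-$, corresponding to $h$ and $\tilde h$. Let $v$ and $\tilde v$ be the step functions equal to their $j$-th partial sums on $[t_j,t_{j+1})$. The quotient $v/\tilde v$ takes the values $(1+\tau_j(h))/(1-\tau_j(\tilde h))$, so it is nondecreasing. Moreover,
\[
\frac{\hat\phi(k)}{\hat\psi(k)}=\frac{\int_{t_1}^{t_n}v(t)e^{kt}\,dt}{\int_{t_1}^{t_n}\tilde v(t)e^{kt}\,dt}.
\]
The derivative of this ratio is the covariance of $v(t)/\tilde v(t)$ and $t$ under the probability density proportional to $\tilde v(t)e^{kt}$. Both functions are nondecreasing, so the covariance is nonnegative. This is (b).
\end{proof}

\begin{remark}
With this gauge the inner problem has a closed solution, as it does for least squares. The condition $P(x)=P(-x)$ in the proof of Lemma~\ref{l_twins} means that $X_1=0$. Hence, for the norm built in Lemma~\ref{l_lift}, the best coefficients are
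\[
a=\frac{u(T)}{u(E(k))},\qquad b=\frac1n\sum_i(T_i-ae^{kt_i}),
\]
and each value of $\E_N$ takes $O(n)$ operations.
\end{remark}

\section{Main Result}\label{s_main}

\begin{theorem}
Let $n\geq3$.
\begin{enumerate}
\item For equally spaced instants there is a strictly admissible norm $N$ with
\[
D(N)\leq66000\sqrt{\log_2n}.
\]
If $n\geq16$, every norm $N$ that is admissible for these instants satisfies
\[
D(N)\geq\frac1{700}\sqrt{\lfloor\log_2n\rfloor-3}.
\]
\item There is a norm $N$ on $\R^n$ that is strictly admissible for all instants $t_1<\dots<t_n$ and satisfies $D(N)\leq2\ln(n+1)+6$.
\item If $n\geq5$, a permutation invariant norm that is admissible for equally spaced instants has the same error functions as the max-norm, up to a constant factor. Its distortion is at least $\sqrt{\lfloor n/2\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two norms are obtained by applying Lemma~\ref{l_lift} to Propositions~\ref{p_equi} and~\ref{p_univ}. The lower bound in the first item is Proposition~\ref{p_lower}, and the third item is Proposition~\ref{p_sym}.
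\end{proof}

\section{Final Remarks}

The constants in the first item have not been optimized, and that item should be read as determining an order of growth. The second item is already effective for records of ordinary length. For the $5451$ observations of the cooling experiment in \cite{tac}, it gives a distortion below $24$, while that of the max-norm exceeds $73$.

Admissibility requires quasiconvexity for all data and all negative rates. We make no claim about restricted classes of data. Also, the lower bound concerns the norm itself: it does not say that the best fit in an admissible norm must have a large Euclidean error.

For a norm that is admissible for all instants at once, the least distortion lies between constant multiples of $\sqrt{\log n}$ and $\log n$. We have not determined its order.

\end{document}
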